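\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{An energy proof of convergence for the event-triggered gradient-push algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized optimization, agents linked by a network look for a minimizer of the sum of their private convex costs. Kim and Choi proved that the gradient-push algorithm finds one on time-varying directed graphs even if each variable is transmitted only after it has moved by a prescribed threshold. We give a short, self-contained proof of their theorem. It rests on one identity for the weighted sum of squared distances from the agents to a minimizer, and uses no estimate on products of mixing matrices. The proof also needs fewer hypotheses: no monotonicity of the stepsize or the thresholds, and no moment condition on the threshold for the weights. The same estimate gives the rate $O(\log T/\sqrt{T})$ for the stepsize $1/\sqrt{t}$.
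\end{abstract}

\begin{IEEEkeywords}
Decentralized optimization, event-triggered communication, push-sum, directed graph, Lyapunov function.
\end{IEEEkeywords}

\section{Introduction}
Many tasks in control, estimation and learning ask a network of agents to minimize a sum of functions, each known to a single agent. The distributed subgradient method \cite{NOz} does this by alternating local descent with doubly stochastic averaging. On a directed graph, where such weights are hard to construct, one can use the push-sum protocol \cite{KDG}, which corrects column stochastic averaging by means of an auxiliary scalar weight. It was brought into optimization in \cite{TLR}, and Nedi\'c and Olshevsky \cite{NO} proved convergence of the gradient-push algorithm on time-varying directed graphs.

To save communication, Kim and Choi \cite{KC} let an agent retransmit its state or its weight only when it differs from the last transmitted value by at least a threshold, $\tau(t)$ or $\zeta(t)$ respectively. Averaging then conserves neither the total state nor the total weight. Their main theorem \cite[Theorem II.7]{KC} says that all agents nevertheless converge to a common minimizer.

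Their proof, the only one we know, extends the scheme of \cite{NO}. It starts from the geometric ergodicity of products of the mixing matrices, and shows that the weights approach a time-dependent profile at rate $o(t^{-3/2})$. It then unrolls the recursion to compare each agent with a rescaled network average, and estimates the resulting convolution sums. Finally, it derives a descent inequality for that average and invokes a convergence lemma of \cite{NO}. For the algorithm without triggering, Lin and Liu \cite{LL} gave another analysis, based on the observation that the normalized weights form an absolute probability sequence. It too combines geometric ergodicity with a descent inequality for an average.

In this work we obtain consensus and optimality from the same inequality. Let $z_i$ be the estimate of agent $i$, let $y_i$ be its weight, and let $p$ be a minimizer. Expanding a square gives the exact change of the energy $\sum_i y_i\|z_i-p\|^2$ in one iteration. If $R$ denotes the spread of the estimates and $\alpha$ the stepsize, disagreement adds at most a multiple of $\alpha R$ to the energy, whereas averaging removes, over a window of fixed length, a multiple of $R^2$. By Young's inequality the net cost is $O(\alpha^2)$, which is summable. Matrix products, the profile of the weights, the network average and the convolution sums are not needed, and no result from the literature is invoked.

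The ingredients have precedents. Weighted quadratic comparison functions for averaging were developed by Touri and Nedi\'c \cite{TN}. Nedi\'c and Liu \cite[Lemmas 2 and 3]{NL} computed their exact decrement and bounded it from below along paths, and our Lemma \ref{spread} is a version of that bound for paths that extend over time. Such weighted norms are used in \cite{NNN} to prove contraction of the consensus error in the push-pull method. The choice of $y_i$ as weights agrees with \cite{LL}; see also \cite{P} for a dual ascent view of push-sum. For doubly stochastic weights, sums of squared distances to a minimizer are used in \cite{NOP,MFGP} alongside matrix product estimates, and \cite{MFGP} also absorbs a cross term into a quadratic decrement. Lemma \ref{path} is standard (cf.\ \cite{NOz}), and our last step is the usual quasi-Fej\'er argument (cf.\ \cite[Lemma 7]{NO}). Our contribution is the identity \eqref{identity}, which includes both triggering errors, and its use in place of a separate consensus analysis.

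Section II describes the algorithm and states the results. Section III bounds the weights and the disagreement, and Section IV contains the energy estimate and the proofs of the theorems.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. Sums over $i$ and $j$ run over all agents. Constants may depend on the problem, the graphs, the parameters, the initial states and the chosen minimizer, but not on the times $t$ and $T$.

\section{Problem, algorithm, and main results}
\subsection{Problem statement}
Each agent $i\in\mathcal{V}=\{1,\dots,m\}$ holds a convex function $f_i:\mathbb{R}^d\to\mathbb{R}$, and the common task is
\begin{equation*}
\min_{x\in\mathbb{R}^d} f(x),\qquad f=\sum_i f_i .
\end{equation*}
We suppose that the set $X^*$ of minimizers is nonempty and write $f^*$ for the minimum.

\begin{ass}\label{grad}
There is $D>0$ with $\|\nabla f_i(x)\|\le D$ for all $i\in\mathcal V$ and $x\in\mathbb{R}^d$.
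\end{ass}
In particular, each $f_i$ is $D$-Lipschitz. If $f_i$ is not differentiable, $\nabla f_i$ may stand for any selection of subgradients.

At time $t\ge0$, agent $j$ can transmit to agent $i$ if $(j,i)$ belongs to a set $\mathcal{E}(t)$ of directed edges.

\begin{ass}\label{graph}
For some integer $B\ge1$, all the graphs $\big(\mathcal{V},\bigcup_{qB\le t<(q+1)B}\mathcal{E}(t)\big)$, $q=0,1,\dots$, are strongly connected.
\end{ass}

Let $N_j(t)=\{j\}\cup\{i:(j,i)\in\mathcal{E}(t)\}$. Put $a_{ij}(t)=1/|N_j(t)|$ if $i\in N_j(t)$, and $a_{ij}(t)=0$ otherwise. Thus
\begin{equation}\label{column}
\sum_i a_{ij}(t)=1,\qquad a_{ij}(t)\ge\frac1m\quad\text{for } i\in N_j(t).
\end{equation}

Algorithm \ref{algo} is the method of \cite{KC}, where our $z_i$ and $y_iz_i$ are called $\hat z_i$ and $\hat w_i$. The variables $\hat x_i$ and $\hat y_i$ store the values that agent $i$ transmitted last.

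\begin{algorithm}
\caption{Event-triggered gradient-push \cite{KC}}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $\hat x_i(0)=x_i(0)\in\mathbb{R}^d$ and $\hat y_i(0)=y_i(0)=1$.
\FOR{$t=1,2,\dots$ and every agent $i$}
\STATE Compute
\begin{align}
y_i(t)&=\sum_j a_{ij}(t-1)\hat y_j(t-1),\label{y}\\
z_i(t)&=\frac{1}{y_i(t)}\sum_j a_{ij}(t-1)\hat x_j(t-1),\label{z}\\
x_i(t)&=y_i(t)z_i(t)-\alpha(t)\nabla f_i(z_i(t)).\label{x}
\end{align}
\STATE If $\|x_i(t)-\hat x_i(t-1)\|\ge\tau(t)$, transmit $\hat x_i(t)=x_i(t)$. Otherwise keep $\hat x_i(t)=\hat x_i(t-1)$.
\STATE If $|y_i(t)-\hat y_i(t-1)|\ge\zeta(t)$, transmit $\hat y_i(t)=y_i(t)$. Otherwise keep $\hat y_i(t)=\hat y_i(t-1)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $a_{ii}(t)>0$, induction shows that all $y_i(t)$ and $\hat y_i(t)$ are positive, so \eqref{z} makes sense. By the triggering rules, the errors $e_i=\hat x_i-x_i$ and $\theta_i=\hat y_i-y_i$ vanish at $t=0$ and obey
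\begin{equation}\label{errors}
\|e_i(t)\|\le\tau(t),\qquad |\theta_i(t)|\le\zeta(t)\qquad(t\ge1).
\end{equation}

\begin{ass}\label{step}
The stepsize is nonnegative, with
\begin{equation*}
\sum_{t=1}^\infty\alpha(t)=\infty,\qquad\sum_{t=1}^\infty\alpha(t)^2<\infty .
\end{equation*}
\end{ass}

\begin{ass}\label{trigger}
The thresholds are nonnegative, with
\begin{equation*}
\sum_{t=1}^\infty\tau(t)<\infty,\qquad F:=\sum_{t=1}^\infty\zeta(t)<1 .
\end{equation*}
\end{ass}

\subsection{Main results}
\begin{thm}\label{main}
Under Assumptions \ref{grad}--\ref{trigger}, there is a point $x^*\in X^*$ such that the iterates of Algorithm \ref{algo} satisfy
\begin{equation*}
\lim_{t\to\infty}z_i(t)=x^*\qquad\text{for every } i\in\mathcal{V}.
\end{equation*}
\end{thm}

This contains \cite[Theorem II.7]{KC}, which assumes in addition that $\alpha$, $\tau$ and $\zeta$ are non-increasing and that $\sum_t t^{3/2}\zeta(t)<\infty$. For instance, $\zeta(t)=1/(2t^2)$ is now allowed. The proof also gives a rate for time averages.

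\begin{thm}\label{rate}
Let Assumptions \ref{grad}, \ref{graph} and \ref{trigger} hold, and take $\alpha(t)=1/\sqrt t$. Given a bounded sequence $h(t)\ge1$, define
\begin{equation*}
S(T)=\sum_{t=1}^T\frac{\alpha(t)}{h(t)},\qquad
\tilde z_i(T)=\frac1{S(T)}\sum_{t=1}^T\frac{\alpha(t)}{h(t)}z_i(t).
\end{equation*}
Then there is a constant $C'$ such that, for all $i\in\mathcal V$ and $T\ge1$,
\begin{equation*}
f(\tilde z_i(T))-f^*\le C'\,\frac{2+\ln T}{\sqrt T}.
\end{equation*}
\end{thm}

The choice $h(t)=\prod_{s=0}^{t-1}(1+\tau(s))$ gives the averages and the rate of \cite[Theorem II.8]{KC}, and $h\equiv1$ works as well. That theorem also expresses its bound through the mixing constants of the matrix products. We recover the rate but not that expression.

\section{Bounds on the weights and disagreement between agents}
Set $L=mB$. A \emph{path} from $(j,t)$ to $(i,t')$ is a sequence of agents $j=k_t,k_{t+1},\dots,k_{t'}=i$ with $k_{s+1}\in N_{k_s}(s)$ for $t\le s<t'$. Connectivity enters only through the following fact.

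\begin{lem}\label{path}
Under Assumption \ref{graph}, there is a path from $(j,t)$ to $(i,t+L)$ for all $i,j\in\mathcal V$ and $t\ge0$.
\end{lem}
\begin{proof}
Let $U(s)$ be the set of agents reachable from $(j,t)$ at time $s\ge t$. A path may stay where it is, so $U(s)\subseteq U(s+1)$. If $qB\ge t$ and $U(qB)\ne\mathcal V$, then an edge leaves $U(qB)$ at some time in $[qB,(q+1)B)$, and $U((q+1)B)$ is strictly larger. Since $[t,t+L]$ contains at least $m-1$ intervals $[qB,(q+1)B]$, we get $U(t+L)=\mathcal V$.
\end{proof}

\subsection{Bounds on the weights}
\begin{lem}\label{weights}
Under Assumptions \ref{graph} and \ref{trigger}, there is $\delta\in(0,1]$ such that $\delta\le y_i(t)\le2m$ for all $i\in\mathcal V$ and $t\ge0$.
\end{lem}
\begin{proof}
By \eqref{column} and \eqref{y}, the total weight $\sum_i y_i$ changes by $\sum_i\theta_i(t)$ between times $t$ and $t+1$. By \eqref{errors} it stays within $mF$ of its initial value $m$. This gives the upper bound, and shows that at each time $t\ge1$ some agent $j$ has $y_j(t)\ge1-F$. Along a path from $(j,t)$ to $(i,t+L)$ we have
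\begin{equation*}
y_{k_{s+1}}(s+1)\ge\frac{\hat y_{k_s}(s)}{m}\ge\frac{y_{k_s}(s)}{m}-\zeta(s),
\end{equation*}
and therefore
\begin{equation*}
y_i(t+L)\ge m^{-L}(1-F)-\sum_{s\ge t}\zeta(s).
\end{equation*}
Hence $\liminf_{t\to\infty}y_i(t)>0$. As every $y_i(t)$ is positive, the lower bound follows.
\end{proof}

\subsection{Disagreement between agents}
For $t\ge1$, define the spread and the dissipation by
\begin{align*}
R(t)&=\operatorname{diam}\{z_i(t),\,z_i(t+1):i\in\mathcal V\},\\
G(t)&=\sum_{i,j}a_{ij}(t)\,y_j(t)\,\|z_j(t)-z_i(t+1)\|^2 .
\end{align*}

\begin{lem}\label{spread}
Let Assumptions \ref{graph} and \ref{trigger} hold, and put $\kappa=\delta/(4m(L+1)^2)$. Then for all $T>L$,
\begin{equation*}
\kappa\sum_{t=L+1}^T R(t)^2\le\sum_{t=1}^T G(t).
\end{equation*}
\end{lem}
\begin{proof}
If $i\in N_j(s)$, then $a_{ij}(s)y_j(s)\ge\delta/m$, so
\begin{equation*}
\|z_j(s)-z_i(s+1)\|\le\sqrt{mG(s)/\delta}.
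\end{equation*}
Let $t>L$. For each $i$, Lemma \ref{path} gives a path from $(1,t-L)$ to $(i,t)$, which extends to $(i,t+1)$. Thus all the points in the definition of $R(t)$ lie within distance $\sum_{s=t-L}^t\sqrt{mG(s)/\delta}$ of $z_1(t-L)$. By the Cauchy--Schwarz inequality,
\begin{equation*}
R(t)^2\le\frac{4m(L+1)}{\delta}\sum_{s=t-L}^tG(s).
\end{equation*}
When we sum over $t$, each $G(s)$ occurs at most $L+1$ times.
\end{proof}

\section{Convergence estimates}
Throughout this section, Assumptions \ref{grad}, \ref{graph} and \ref{trigger} hold and $\alpha(t)\ge0$. For $p\in X^*$ and $t\ge1$, put
\begin{equation*}
V(t)=\sum_i y_i(t)\|z_i(t)-p\|^2
\end{equation*}
and
\begin{equation*}
\varepsilon(t)=\frac{m(1+\|p\|)}{\delta}\big(\tau(t)+\zeta(t)\big).
\end{equation*}
The sequence $\varepsilon(t)$ is summable.

\begin{lem}\label{energy}
For all $t\ge1$ and $k\in\mathcal V$,
\begin{equation}\label{onestep}
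\begin{split}
&V(t+1)+G(t)+2\alpha(t)\big(f(z_k(t))-f^*\big)\\
&\quad\le V(t)+4mD\alpha(t)R(t)+\varepsilon(t)\big(1+V(t+1)\big).
\end{split}
\end{equation}
\end{lem}
\begin{proof}
We omit the argument $t$, mark values at time $t+1$ by the superscript $+$, and write $g_j=\nabla f_j(z_j)$. Equations \eqref{y} and \eqref{z} give $\sum_ja_{ij}(\hat x_j-\hat y_jz_i^+)=0$. Substituting $\hat x_j=y_jz_j-\alpha g_j+e_j$ and $\hat y_j=y_j+\theta_j$, we find that for each $i$
\begin{equation}\label{balance}
\sum_ja_{ij}y_j(z_j-z_i^+)=\sum_ja_{ij}(\alpha g_j-e_j+\theta_jz_i^+).
\end{equation}
Now multiply the expansion
\begin{equation*}
\begin{split}
\|z_j-p\|^2&=\|z_i^+-p\|^2+\|z_j-z_i^+\|^2\\
&\quad+2\langle z_j-z_i^+,z_i^+-p\rangle
\end{split}
\end{equation*}
by $a_{ij}y_j$ and sum over $i$ and $j$. We use \eqref{column} on the left, $\sum_ja_{ij}y_j=y_i^+-\sum_ja_{ij}\theta_j$ in the first term on the right, and \eqref{balance} in the last term. The result is the identity
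\begin{equation}\label{identity}
\begin{split}
V&=V^++G+2\alpha\sum_{i,j}a_{ij}\langle g_j,z_i^+-p\rangle\\
&\quad+\sum_{i,j}a_{ij}\big\langle\theta_j(z_i^++p)-2e_j,\;z_i^+-p\big\rangle .
\end{split}
\end{equation}

For the first sum, convexity and Assumption \ref{grad} give
\begin{equation}\label{convex}
\begin{split}
\langle g_j,z_i^+-p\rangle&\ge f_j(z_j)-f_j(p)-DR\\
&\ge f_j(z_k)-f_j(p)-2DR .
\end{split}
\end{equation}
By \eqref{column}, that sum is at least $f(z_k)-f^*-2mDR$.

For the second sum, let $r=\|z_i^+-p\|$. By \eqref{errors} and $2r\le1+r^2$, the inner product is at most
\begin{equation*}
\zeta r^2+2(\zeta\|p\|+\tau)r\le(1+\|p\|)(\tau+\zeta)(1+r^2)
\end{equation*}
in absolute value. Since $1+r^2\le(1+V^+)/\delta$ and $\sum_{i,j}a_{ij}=m$, the second sum is at least $-\varepsilon(1+V^+)$. Inserting both bounds in \eqref{identity} proves \eqref{onestep}.
\end{proof}

Summing \eqref{onestep} controls the size of the iterates, their disagreement and their cost at the same time.

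\begin{prop}\label{summed}
Let $\Lambda(T)=1+\sum_{t=1}^T\alpha(t)^2$. There is a constant $C$ such that, for all $T\ge1$ and $k\in\mathcal V$,
\begin{equation*}
\begin{split}
&V(T+1)+\sum_{t=1}^TR(t)^2\\
&\qquad+\sum_{t=1}^T\alpha(t)\big(f(z_k(t))-f^*\big)\le C\Lambda(T).
\end{split}
\end{equation*}
\end{prop}
\begin{proof}
Choose $t_0>L$ with $\sum_{t\ge t_0}\varepsilon(t)\le1/2$. For $T\ge t_0$, let $M(T)=\max_{t_0\le t\le T}V(t+1)$. We sum \eqref{onestep} over $t_0\le t\le T$, using Lemma \ref{spread} on the left and Young's inequality
\begin{equation*}
4mD\alpha R\le\frac\kappa2R^2+\frac{8m^2D^2}{\kappa}\alpha^2
\end{equation*}
on the right. With $C_1=V(t_0)+\sum_{t=1}^{t_0-1}G(t)+\frac12+8m^2D^2/\kappa$, this gives
\begin{equation}\label{absorb}
\begin{split}
&V(T+1)+\sum_{t=t_0}^T\Big[\frac\kappa2R(t)^2+2\alpha(t)\big(f(z_k(t))-f^*\big)\Big]\\
&\qquad\le C_1\Lambda(T)+\tfrac12M(T).
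\end{split}
\end{equation}
All terms on the left are nonnegative, and the right side is non-decreasing in $T$. Hence $M(T)\le C_1\Lambda(T)+\frac12M(T)$, so the right side of \eqref{absorb} is at most $2C_1\Lambda(T)$. The finitely many times before $t_0$ only affect the constant.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
By Assumption \ref{step}, $\Lambda$ is bounded. Proposition \ref{summed} then shows that $V$ is bounded for every choice of $p\in X^*$, and that
\begin{equation*}
\sum_{t=1}^\infty R(t)^2<\infty,\qquad\sum_{t=1}^\infty\alpha(t)\big(f(z_1(t))-f^*\big)<\infty .
\end{equation*}
Since $y_1(t)\ge\delta$, the sequence $z_1(t)$ is bounded. Since $\sum_t\alpha(t)=\infty$, we have $\liminf_{t}f(z_1(t))=f^*$. Thus some subsequence $z_1(t_n)$ converges to a point $x^*\in X^*$.

Now take $p=x^*$. As $R(t)\to0$ and $y_i(t)\le2m$, we have $V(t_n)\to0$. By \eqref{onestep}, $V(t+1)\le V(t)+b(t)$, where
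\begin{equation*}
b(t)=2mD\big(\alpha(t)^2+R(t)^2\big)+\varepsilon(t)\big(1+V(t+1)\big)
\end{equation*}
is summable. Therefore, for every $i$ and every $t\ge t_n$,
\begin{equation*}
\delta\|z_i(t)-x^*\|^2\le V(t)\le V(t_n)+\sum_{s\ge t_n}b(s).
\end{equation*}
The right side tends to zero as $n\to\infty$.
\end{proof}

\begin{rem}
Theorem \ref{main} remains true under the weaker bound $\|\nabla f_i(x)\|\le D(1+\|x\|)$, which covers the least squares costs simulated in \cite[Section V]{KC}. Indeed, \eqref{convex} needs a gradient bound only at the points $z_1(t),\dots,z_m(t)$. So \eqref{onestep} holds with $D$ replaced by a constant multiple of $\sqrt{1+V(t)}$, and Young's inequality leaves a term $C_2\alpha(t)^2(1+V(t))$. If $t_0$ also satisfies $C_2\sum_{t\ge t_0}\alpha(t)^2\le1/4$, the right side of \eqref{absorb} becomes a constant plus $\frac34M(T)$. Thus $V$ is bounded, and the rest of the proof is unchanged.
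\end{rem}

\subsection{Proof of Theorem \ref{rate}}
\begin{proof}
Let $\bar h=\sup_th(t)$. For $\alpha(t)=1/\sqrt t$ we have $S(T)\ge\sqrt T/\bar h$ and $\Lambda(T)\le2+\ln T$. Jensen's inequality, the bound $h\ge1$ and Proposition \ref{summed} give
\begin{align*}
f(\tilde z_i(T))-f^*&\le\frac1{S(T)}\sum_{t=1}^T\alpha(t)\big(f(z_i(t))-f^*\big)\\
&\le C\bar h\,\frac{2+\ln T}{\sqrt T}.\qedhere
\end{align*}
\end{proof}

\section{Conclusion}
The convergence theorem of Kim and Choi follows from the identity \eqref{identity} and the existence of paths of bounded length between agents. The two triggering errors enter the identity as a single term of size $(\tau+\zeta)(1+V)$, which explains why no decay beyond summability is needed. The condition $\sum_t\zeta(t)<1$ serves only to keep the total weight away from zero.

\end{document}
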